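\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{clrscode3e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\setlist[enumerate,1]{label={\rm(\roman*)},leftmargin=2.4em}

\def\e{\varepsilon}
\def\Fq{\mathbb F_q}
\def\OO{\mathcal O}
\def\TT{\mathcal T}
\def\SL{{\rm SL}_2}
\def\one{\mathbf 1}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}

\title[The complexity of recognizing Ramanujan graphs]{The complexity of recognizing $(q+1)$-regular Ramanujan graphs for prime powers $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a prime power $q$. For a connected $(q+1)$-regular graph $X$ with eigenvalues $\lambda_1>\lambda_2\geq\cdots\geq\lambda_n$ put
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|,
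$$
so that $\mu(X)\leq 2$ means that $X$ is a nonbipartite Ramanujan graph. We give a logspace algorithm which turns a symmetric integer matrix $M$, written in unary, into a graph $X$ such that $\mu(X)\leq 2$ if and only if $M$ is positive semidefinite. We deduce that recognizing $(q+1)$-regular Ramanujan graphs is complete for unbounded-error probabilistic logspace. For every fixed $a>0$, distinguishing $\mu(X)\leq 2$ from $\mu(X)>2+n^{-a}$ is complete for bounded-error quantum logspace. The construction also gives infinitely many non-Ramanujan graphs which satisfy the first $\exp(cn^{1/3})$ inequalities in Huang's analogue of Li's criterion, and it determines the finite graphs which occur inside infinitely many $(q+1)$-regular Ramanujan graphs.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

The following conventions hold in the whole paper. The number $q$ is a fixed prime power and $u=q^{-1/2}$; the case $q=2$ is that of cubic graphs. The positive constants $c,C$ and all implied constants depend only on $q$, unless another fixed parameter is named. Graphs are simple unless we call them multigraphs. The letter $X$ denotes a connected $(q+1)$-regular graph on $n$ vertices, with adjacency matrix $A$ and eigenvalues $\lambda_1>\lambda_2\geq\cdots\geq\lambda_n$. We write
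$$
\mu(X)=u\max_{2\leq i\leq n}|\lambda_i|.
$$

The spectral expansion of $X$ equals $q+1-q^{1/2}\mu(X)$, and the Alon--Boppana theorem gives $\mu(X)\geq 2-o(1)$. One calls $X$ {\it Ramanujan} if every eigenvalue other than $\pm(q+1)$ has absolute value at most $2q^{1/2}$. For nonbipartite $X$ this is the condition $\mu(X)\leq 2$. Let $N_k$ count the closed walks of length $k$ in $X$ with no backtracking, even cyclically. Huang \cite{HuangLi,HuangAlg} studied the numbers
$$
H_k=2(n-1)+q^{\frac k2}+q^{-\frac k2}-q^{-\frac k2}\Big(N_k-\tfrac{1+(-1)^k}{2}\,n(q-1)\Big).
$$
He proved an analogue of Li's criterion for the Riemann hypothesis: $\mu(X)\leq 2$ if and only if $H_k\geq 0$ for all $k\geq1$. In \cite{HuangAlg} he computed $H_k$ with $O(\log k)$ matrix products and used it to estimate whether $\mu(X)\leq 2+\e$.

This leaves two questions. How hard does the problem become as $\e$ tends to $0$? How many of the inequalities $H_k\geq0$ are needed to certify that $X$ is Ramanujan? Let $\mathsf L$, $\mathsf{BQL}$ and $\mathsf{PL}$ denote deterministic, bounded-error quantum and unbounded-error probabilistic logspace, with promise problems allowed. For every prime power $q$ we prove the following.
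\begin{itemize}[leftmargin=2em]
\item Positive semidefiniteness of a symmetric integer matrix, written in unary, reduces in logspace to the Ramanujan property in degree $q+1$. A negative least eigenvalue of the matrix reappears as $2-\mu(X)$, up to a polynomial factor (Theorem \ref{thm:main}).
\item Recognizing $(q+1)$-regular Ramanujan graphs is $\mathsf{PL}$-complete. Distinguishing $\mu(X)\leq2$ from $\mu(X)>2+\e$ is in $\mathsf L$ for constant $\e$, but it is $\mathsf{BQL}$-complete for $\e=n^{-a}$ with any fixed $a>0$ (Theorem \ref{thm:complexity}).
\item If $\mu(X)>2$ then $H_k<0$ for some $k\leq\exp(Cn)$. For infinitely many such graphs, $H_k>0$ for all $k\leq\exp(cn^{1/3})$ (Theorem \ref{thm:Li}).
\item A finite graph of maximum degree at most $q+1$ occurs inside infinitely many $(q+1)$-regular Ramanujan graphs if and only if its Ihara--Bass matrix at $q^{-1/2}$ is positive semidefinite (Theorem \ref{thm:subgraph}).
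\end{itemize}

The closest complexity results known to us concern general matrices. Hoang and Thierauf \cite{HT} related the inertia of an integer matrix to $\mathsf{PL}$. Ta-Shma \cite{TaShma} approximated eigenvalues to inverse polynomial accuracy in quantum logspace, and Fefferman and Lin \cite{FL} proved completeness for the least eigenvalue. Doron and Ta-Shma \cite{DT} reached constant accuracy for undirected graphs in randomized logspace, and raised the problem of matching the quantum algorithm. By our results, doing so even for cubic graphs at the Ramanujan bound would simulate all of $\mathsf{BQL}$. It is well known that signs can be removed from a matrix by a double cover \cite{BL,JGL}, and we use this device. The main difficulty is that every positive instance must become an exactly Ramanujan graph of fixed degree.

Ramanujan graphs have been obtained from arithmetic \cite{LPS,MorgGraphs}, from interlacing polynomials \cite{MSS}, from random graphs \cite{HMY} and, recently, by a deterministic polynomial time algorithm in every fixed degree \cite{OpenAI}. The usual methods for planting a prescribed subgraph \cite{Kahale,MM,AW} control $\mu(X)$ only up to an error $o(1)$, which is too large here. Certain special subgraphs of arithmetic Ramanujan graphs were found in \cite{KK}. We start instead from the infinite Ramanujan diagrams of Morgenstern \cite{MorgDiagrams}, whose finite pieces he used as concentrators \cite{MorgConc}. We cut off their cusps and attach other graphs. This resembles the closing of cusps of hyperbolic surfaces in \cite{BBD}, but for graphs it turns out to lose nothing in the eigenvalue bound.

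In \S\ref{s:ports} we construct the truncated diagram and a supply of eigenfunctions at $2q^{1/2}$. In \S\ref{s:connection} we use them to read off $\mu(X)$ from the attached graph. In \S\ref{s:encoding} we encode a matrix in the attached graph. The two questions above are treated in \S\ref{s:complexity}.

\section{The construction of a graph with ports}\label{s:ports}

Put $\OO=\Fq[t]$ and $\mathfrak o=\Fq[[1/t]]$. Let $\TT$ be the Bruhat--Tits tree of the field $\Fq((1/t))$. It is $(q+1)$-regular, and its vertices are the homothety classes of $\mathfrak o$-lattices of rank two. A nonsingular $2\times2$ matrix over $\OO$ acts on $\TT$. It exchanges the two sides of $\TT$ exactly when its determinant has odd degree. For $i\in\mathbb Z$ let $x_i$ be the class of $t^i\mathfrak o\oplus\mathfrak o$, and for $i\geq0$ put
$$
B_i=\left\{\mat{\alpha}{b}{0}{\alpha^{-1}}:\alpha\in\Fq^\times,\ b\in\OO,\ \deg b\leq i\right\}.
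$$
We recall some facts from \cite[II.1.6]{Serre}. Every vertex is $\gamma x_i$ for some $\gamma\in\SL(\OO)$ and a unique $i\geq0$, its {\it height}. The stabilizer of $x_i$ in $\SL(\OO)$ is $\SL(\Fq)$ for $i=0$ and $B_i$ for $i\geq1$. For $i\geq 0$ the neighbors of $x_i$ are $x_{i+1}$ and the vertices $\mat1{\alpha t^i}01x_{i-1}$ with $\alpha\in\Fq$.

Let $\Gamma(g)$ be the kernel of the reduction map $\SL(\OO)\to\SL(\OO/g)$, which is onto. We give each orbit of a group on $\TT$ the weight $1/|\text{stabilizer}|$. The following consequence of Drinfeld's theorem \cite{Drinfeld} is the only deep result used in the construction.

\begin{thm}[Morgenstern \cite{MorgDiagrams}]\label{thm:DM}
Let $g\in\OO$ be nonconstant. In the weighted space $L^2(\Gamma(g)\backslash\TT)$, the adjacency operator has norm at most $2q^{1/2}$ on the orthogonal complement of the functions which are constant on each side of $\TT$.
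\end{thm}

Fix an integer $m\geq5$. Let $\Gamma_0$ consist of the matrices $\gamma=\mat abcd\in\SL(\OO)$ with $t\mid c$. Let $\Gamma$ be its normal subgroup defined by
$$
a\equiv d\equiv1,\ b\equiv0\pmod{t^m},\qquad c\equiv0\pmod{t^{m+1}},\qquad \gamma\equiv\pm I\pmod{t-1}.
$$
Put $\pi=\mat0{-1}t0$. Since $\pi\gamma\pi^{-1}=\mat d{-c/t}{-tb}a$, the matrix $\pi$ normalizes both groups. Choose $\gamma_0\in\SL(\OO)$ congruent to $I$ modulo $t^{m+1}$ and to $\pi^{-1}$ modulo $t-1$, and put $\iota=\gamma_0\pi$. Then $\iota$ normalizes $\Gamma$ and $\iota^2\in-t\Gamma$. Hence $\Gamma^+=\Gamma\cup\iota\Gamma$ acts on $\TT$ as a group.

Put $G=\Gamma_0/\Gamma$. Let $K$ be the graph on the disjoint union of the coset spaces $G/B_i$, $0\leq i\leq m$, with the edges
$$
\{gB_i,\,gB_{i+1}\}\quad(0\leq i<m),\qquad \{gB_0,\,\iota g\pi^{-1}B_0\}\qquad\hbox{for all $g\in G$}.
$$
The elements of $G/B_m$ are called the {\it ports}. Let $\Omega$ be the set of nonzero vectors of $\Fq^2$ taken up to sign, and put $\tau=2|\Omega|$.

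\begin{lem}\label{lem:K}
\begin{enumerate}
\item $K$ is connected and nonbipartite, and has $\Theta(q^{3m})$ vertices. The ports are pairwise nonadjacent and have degree $q$. All other vertices have degree $q+1$.
\item $\Gamma^+\backslash\TT$ is $K$ with an infinite ray attached at each port. The stabilizers are trivial on $K$. The $i$th vertex after the port on a ray, and the edge which follows it, have stabilizers of order $q^i$.
\item The ports correspond bijectively to the triples
$$
(a,\xi,\omega)\in(1+t\OO)/t^m\ \times\ t\OO/t^{m+1}\ \times\ \Omega .
$$
Here $\xi=c/a$ and $\omega=\pm(a(1),c(1))$, where $(a,c)$ is the first column of a representative with $a(0)=1$. The number $|\Omega|q^{2m-1}$ of ports is even.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\SL(\OO)=\Gamma_0\sqcup\Gamma_0\mat0{-1}10B_0$ and $B_i\subseteq\Gamma_0$. So each vertex is $\Gamma_0$-equivalent to exactly one $x_i$ with $i\in\mathbb Z$. As $\pi x_i=x_{-1-i}$, the $\Gamma^+$-orbits are the elements of $G/B_i$ for $i\geq0$. The description of the neighbors of $x_i$ gives the stated edges.

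The group $\Gamma\cap B_i$ consists of the matrices $\mat1b01$ with $t^m(t-1)\mid b$ and $\deg b\leq i$. Thus $B_i$ embeds in $G$ for $i\leq m$, and has the same image as $B_m$ for $i>m$. Modulo $t-1$ the map $g\mapsto\iota g\pi^{-1}$ is $g\mapsto g\pi^{-1}$. Therefore $gB_0$ and its $q$ neighbors in $G/B_0$ reduce to the $q+1$ distinct points of $\mathbb P^1(\Fq)$. So $K$ has no loops or multiple edges, and (ii) follows. The quotient is connected, and it is not bipartite because $\iota$ exchanges the sides. Also $|G|=\Theta(q^{3m})$. This proves (i). The image of $B_m$ consists of the products of a constant diagonal matrix and an arbitrary upper unipotent element of $G$, which gives (iii).
\end{proof}

For $\sigma=\pm1$ and a real function $f$ on $K$, define
$$
Q_\sigma(f)=f^{\mathsf T}(2I-\sigma uA_K)f-\sum_{\text{ports }p}f(p)^2 .
$$
We also write $Q_\sigma$ for the associated symmetric bilinear form. Let $W_-$ be the space of all functions on $K$, and let $W_+=\{f:Q_+(f,\one)=0\}$.

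\begin{lem}\label{lem:Q}
$Q_\sigma\geq0$ on $W_\sigma$.
\end{lem}
\begin{proof}
Let $\ell\geq1$ and $\psi_i=\max(0,1-i/\ell)$. Extend $f$ by the value $\sigma^iq^{i/2}\psi_if(p)$ at the $i$th vertex of the ray at $p$. In the weighted quadratic form of $2-\sigma uA_\TT$, this ray contributes $f(p)^2$ times
$$
2\sum_{i\geq1}\psi_i^2-2\sum_{i\geq0}\psi_i\psi_{i+1}=\sum_{i\geq0}(\psi_i-\psi_{i+1})^2-1=\frac1\ell-1.
$$
So the weighted form tends to $Q_\sigma(f)$ as $\ell\to\infty$. Apply Theorem \ref{thm:DM} with $g=t^{m+1}(t-1)$. A $\Gamma^+$-invariant function is orthogonal to the function which is $1$ on one side and $-1$ on the other. It follows that $Q_-\geq0$ and that $Q_+$ has at most one negative eigenvalue. Since $Q_+(\one)<0$, the lemma follows.
\end{proof}

Next we determine some directions in which this inequality is tight and some in which it has room to spare. For $\gamma\in\SL(\OO)$ let $(a_0,c_0)$ be the first column of $\gamma(0)$. Let $e(\gamma)$ be $1$ if $c_0=0$, be $-1$ if $c_0=a_0$, and be $0$ otherwise. Let $\chi(\gamma)=P_{11}-P_{21}$, where $P$ is the traceless matrix $\gamma'(0)\gamma(0)^{-1}$ and the prime denotes $d/dt$. Define $\phi:\Fq\to\mathbb R$ by $\phi(0)=1$, $\phi(1)=-1$ and $\phi=0$ elsewhere. Put
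\begin{align*}
E(\gamma x_i)&=i\,q^{i/2}e(\gamma)&&\hbox{for $i\geq0$},\\
F(\gamma x_i)&=q^{i/2}|e(\gamma)|\,\phi(\chi(\gamma))&&\hbox{for $i\geq1$},\qquad F(\gamma x_0)=\phi(\chi(\gamma)).
\end{align*}

\begin{lem}\label{lem:EF}
$E$ and $F$ are well-defined eigenfunctions on $\TT$ with eigenvalue $2q^{1/2}$. They are invariant under $\Gamma(t)$ and $\Gamma(t^2)$ respectively.
\end{lem}
\begin{proof}
The function $\chi$ is right invariant under $\SL(\Fq)$. For $\beta=\mat\alpha b0{\alpha^{-1}}$ we have
\begin{equation}\label{eq:chi}
e(\gamma\beta)=e(\gamma),\qquad\chi(\gamma\beta)=\chi(\gamma)+\alpha\, b'(0)\,c_0(c_0-a_0).
\end{equation}
Hence $E$ and $F$ are well defined, and their invariance is clear. Among the $q+1$ neighbors of $\gamma x_0$, one has $e=1$, one has $e=-1$ and the others have $e=0$. This gives the eigenvalue equation at height $0$.

At positive height it follows from the recurrence $y_{i+1}+qy_{i-1}=2q^{1/2}y_i$, which $q^{i/2}$ and $iq^{i/2}$ both satisfy. The only exception is $F$ at a vertex $\gamma x_1$ with $e(\gamma)=0$. There (\ref{eq:chi}) shows that the values at the neighbors add up to $\sum_{\alpha\in\Fq}\phi(\alpha)=0$, as required.
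\end{proof}

\begin{thm}\label{thm:ports}
There are $q^{m-4}$ disjoint sets $U_b$ of ports, each of size $\tau q^{m+2}$, functions $e_b:U_b\to\{\pm1\}$, and disjoint sets $S_b^+,S_b^-\subseteq e_b^{-1}(1)$, each of size $\tau q^m$, with the following properties.
\begin{enumerate}
\item For $\sigma=\pm1$ and $f\in W_\sigma$,
$$
Q_\sigma(f)\geq\frac1{2m}\sum_b\frac1{|U_b|}\Big(\sum_{p\in U_b}e_b(p)f(p)\Big)^2 .
$$
\item For each $b$ there is a function $F_b$ on $K$ with $Q_+(F_b,\cdot)=0$ and $\|F_b\|^2=O(mq^m)$, which equals $\pm1$ on $S_b^\pm$ and $0$ at all other ports.
\item The graph $K$ and the sets $S_b^\pm$ can be listed in space $O(m)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $b$ range over the polynomials with $t\mid b$ and $\deg b<m-3$. Put $\delta_j=\mat{t^j}0{-b}1$. Since $\delta_j\Gamma\delta_j^{-1}\subseteq\Gamma(t^{m-j})$, the eigenfunctions $E\circ\delta_{m-3}$ and $F\circ\delta_{m-2}$ are $\Gamma$-invariant. Let $\Phi$ be either of them, and let $j$ be the corresponding index.

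We compute $\Phi$ on the rays $\gamma x_i$ and $\iota\gamma x_i$, where $i\geq m$ and $\gamma\in\Gamma_0$ has first column $(a,c)$. For $i>m$ the $q$ neighbors of the $i$th vertex other than the $(i+1)$st are $\Gamma$-equivalent. So the above recurrence holds, and it suffices to consider large $i$. Suppose that the first column of a nonsingular matrix $\theta$ is $g\in\OO$ times the first column of $\gamma^*\in\SL(\OO)$. Then $(\gamma^*)^{-1}\theta$ is upper triangular, so
$$
\theta x_i=\gamma^*x_{i+2\deg g-\deg\det\theta}\qquad\hbox{for large $i$}.
$$
The first column of $\delta_j\gamma$ is $(t^ja,\,c-ba)$. If $t^j\nmid c-ba$, then the first entry of $\gamma^*$ is divisible by $t$. In that case $e(\gamma^*)=0$ and $\Phi$ vanishes on the ray. The first column of $\iota\gamma$ is $t$ times a primitive vector whose second entry is prime to $t$. As $t\mid b$, the same argument shows that $\Phi$ vanishes on every ray $\iota\gamma x_i$. In the remaining case $c/a=b+t^j\zeta$ with $\zeta\in\Fq[[t]]$, and
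\begin{equation}\label{eq:shift}
\delta_j\gamma x_i=\gamma^*x_{i+j},\qquad\hbox{where $\gamma^*$ has first column $(a,a\zeta)$}.
\end{equation}
Now multiply $\Phi$ by $\sigma$ on the side of $\TT$ not containing $x_0$, and add the translate of the result by $\iota$. This gives a $\Gamma^+$-invariant eigenfunction $\Phi^\sigma$ with eigenvalue $2\sigma q^{1/2}$, and $\Phi^\sigma(\gamma x_i)=\sigma^i\Phi(\gamma x_i)$ for $i\geq m$. If $p^+$ denotes the vertex following the port $p$ on its ray, the eigenvalue equation gives
\begin{equation}\label{eq:flux}
Q_\sigma(\Phi^\sigma,f)=\sum_p\big(\sigma u\,\Phi^\sigma(p^+)-\Phi^\sigma(p)\big)f(p).
\end{equation}

(i): Let $U_b$ consist of the ports with $\xi\equiv b$ or $\xi\equiv b+t^{m-3}$ modulo $t^{m-2}$, and let $e_b$ be $1$ or $-1$ accordingly. These sets are disjoint and have the stated size. Take $\Phi=E\circ\delta_{m-3}$. By (\ref{eq:shift}) and (\ref{eq:flux}), a multiple $E_b$ of $\Phi^\sigma$ equals $e_b$ on $U_b$, vanishes at the other ports, and satisfies
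$$
Q_\sigma(E_b,f)=\frac1{2m-3}\sum_{p\in U_b}e_b(p)f(p).
$$
Thus the $E_b$ lie in $W_\sigma$ and are $Q_\sigma$-orthogonal, and $Q_\sigma(E_b)=|U_b|/(2m-3)$. Lemma \ref{lem:Q} and Bessel's inequality give (i).

(ii): Take $\Phi=F\circ\delta$ with $\delta=\delta_{m-2}$, and let $F_b$ be the restriction of $q^{1-m}\Phi^+$ to $K$. Then (\ref{eq:flux}) vanishes. At a port with $\xi=b+t^{m-2}\zeta$, the value of $F_b$ is
$$
\phi(a'(0)-\zeta'(0))\ \hbox{ if $\zeta(0)=0$},\qquad \phi(-a'(0)-\zeta'(0))\ \hbox{ if $\zeta(0)=1$}.
$$
It is $0$ in all other cases. Let $S_b^\pm$ be the set of ports where $F_b=\pm1$. There are $2q^2$ choices of $\zeta$ modulo $t^3$ and then $q^{m-2}$ choices of $a$, so $|S_b^\pm|=\tau q^m$.

To bound the norm, put $\Gamma^*=\delta\Gamma\delta^{-1}\subseteq\SL(\OO)$. The quotients of $\TT$ by $\Gamma^*$ and $\Gamma$ have the same total weight, so these groups have the same index $O(q^{3m})$. Since $\Gamma^*\supseteq\Gamma(t^{2m-1}(t-1))$, its free orbits have height less than $2m$. There are $O(q^{3m-i})$ free orbits of height $i$, and $F^2\leq q^i$ on them. Hence the sum of $\Phi^2$ over the free $\Gamma$-orbits is $O(mq^{3m})$, and $\|F_b\|^2=O(mq^m)$.

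(iii): An element of $G$ is stored in $O(m)$ bits, and a coset is represented by its lexicographically first element. All the required arithmetic and enumeration take space $O(m)$.
\end{proof}

\section{A connection between $\mu(X)$ and the Ihara--Bass matrix}\label{s:connection}

Let $Y$ be a finite graph of maximum degree at most $q+1$, and let $D_Y$ be its diagonal matrix of degrees. The matrix in the Ihara--Bass formula \cite{Bass}, evaluated at $\sigma u$, is
$$
L_\sigma=I-\sigma uA_Y+u^2(D_Y-I).
$$
We say that a vertex of degree $d$ has $q+1-d$ {\it vacancies}.

Suppose that every component of $Y$ has a vacancy. A {\it completion} of $Y$ is built from $Y\sqcup K$ as follows. For each vacancy, join its vertex to the root of a complete $q$-ary tree whose leaves are ports and whose other vertices are new. These trees are disjoint, and depth $0$ is allowed. Then put a perfect matching on the unused ports. The result is a connected nonbipartite $(q+1)$-regular graph $X$. For a tree vertex $z$ let $z^-$ be its parent, or its neighbor in $Y$ if $z$ is a root.

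\begin{lem}\label{lem:identity}
For every function $f$ on a completion $X$,
\begin{align*}
f^{\mathsf T}(2I-\sigma uA)f={}&Q_\sigma(f|_K)+\sum_z\big(f(z)-\sigma uf(z^-)\big)^2\\
&+\sum_{\{p,p'\}}\big(f(p)^2+f(p')^2-2\sigma uf(p)f(p')\big)+f|_Y^{\mathsf T}\,L_\sigma\, f|_Y ,
\end{align*}
where $z$ runs over the tree vertices and $\{p,p'\}$ over the matching.
\end{lem}
\begin{proof}
Each edge contributes the same cross term to both sides. Since $qu^2=1$, each $f(v)^2$ has coefficient $2$ on both sides.
\end{proof}

\begin{thm}\label{thm:subgraph}
Let $q$ be a prime power, and let $Y$ be a finite graph of maximum degree at most $q+1$. The following are equivalent:
\begin{enumerate}
\item $L_+$ is positive semidefinite.
\item $Y$ is an induced subgraph of infinitely many nonbipartite $(q+1)$-regular Ramanujan graphs.
\item $Y$ is a subgraph of infinitely many $(q+1)$-regular Ramanujan graphs.
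\end{enumerate}
\end{thm}
\begin{proof}
(i) $\Rightarrow$ (ii): No component of $Y$ is $(q+1)$-regular, because $L_+$ would be negative on its indicator function. For every large $m$, complete two copies of $Y$ by trees of depth $0$. We have $f^{\mathsf T}L_-f\geq|f|^{\mathsf T}L_+|f|\geq0$. By Lemmas \ref{lem:Q} and \ref{lem:identity}, the form $2I+uA$ is nonnegative, and $2I-uA$ is nonnegative on a hyperplane. So $\mu(X)\leq2$.

(ii) $\Rightarrow$ (iii) is trivial.

(iii) $\Rightarrow$ (i): Suppose that $f^{\mathsf T}L_+f<0$. Attach an infinite $q$-ary tree at every vacancy. On a tree attached at $y$, give $f$ the value $u^i\max(0,1-i/\ell)f(y)$ at distance $i$ from $y$. As in Lemma \ref{lem:identity}, the form $2I-uA$ of this infinite graph takes the value $f^{\mathsf T}L_+f+O(\|f\|^2/\ell)$. Fix $\ell$ so that this is negative.

An inclusion $Y\subseteq X$ extends to a covering of $X$ by the infinite graph. Let $\bar f(v)$ be the norm of the extended function on the fiber over $v$. By the Cauchy--Schwarz inequality, passing to $\bar f$ does not decrease the Rayleigh quotient of the adjacency operator. The support of $\bar f$ has bounded size, so projecting off the constants changes the quotient by $o(1)$. Hence $\lambda_2>2q^{1/2}$ for large $n$.
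\end{proof}

For a reduction we need a converse which holds for a graph of polynomial size, even when $L_+$ fails to be semidefinite by an exponentially small amount. We also need to disregard some of its negative directions. Theorem \ref{thm:ports} provides both.

Suppose that the vacancies of $Y$ are divided into $k\leq q^{m-4}$ {\it packets}, each containing $\tau$ vacancies called positive and $\tau$ called negative. Index the packets by distinct values of $b$. The {\it standard completion} uses trees of depth $m$. The trees at the positive vacancies of packet $b$ take their leaves from $S_b^+$, and those at the negative vacancies from $S_b^-$.

For a function $f$ on $Y$, let $\Sigma_b(f)$ be the sum of its values over the vacancies of packet $b$. Call $f$ {\it balanced} if $\sum_{y\in Y}f(y)=0$ and, for each $b$, it takes one value $w_b$ at the positive vacancies and the value $-w_b$ at the negative ones.

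\begin{thm}\label{thm:transfer}
There is a constant $c_0>0$ such that the standard completion $X$ has the following properties.
\begin{enumerate}
\item Let $\nu\geq0$. Suppose that $f^{\mathsf T}L_\sigma f+\frac{c_0}m\sum_b\Sigma_b(f)^2\geq-\nu\|f\|^2$ for $\sigma=\pm1$ and all functions $f$ on $Y$. Then $\mu(X)\leq2+\nu$.
\item If $L_+$ has a balanced eigenvector with eigenvalue $\nu\neq0$, then for some $i\geq2$
$$
\frac{c}{km}\leq\frac{2-u\lambda_i}{\nu}\leq4 .
$$
\end{enumerate}
\end{thm}
\begin{proof}
(i): Let $f$ be a function on $X$ with $f|_K\in W_\sigma$. For a tree attached at $y$, let $\psi_i$ be $u^i$ times the sum of $f$ over its vertices of depth $i$, and put $\psi_{-1}=uf(y)$. Then $\psi_i-\sigma\psi_{i-1}$ is $u^i$ times the sum of $f(z)-\sigma uf(z^-)$ over these $q^i$ vertices. By the Cauchy--Schwarz inequality,
$$
\big(\psi_m-\sigma^{m+1}uf(y)\big)^2\leq(m+1)\sum_{z\text{ in the tree}}\big(f(z)-\sigma uf(z^-)\big)^2 .
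$$
Put $S_b=S_b^+\cup S_b^-$. The sum of $\psi_m$ over the $2\tau$ trees of packet $b$ is $u^m\sum_{p\in S_b}f(p)$. As $|U_b|=\Theta(q^m)$, we obtain
$$
c\,\Sigma_b(f)^2\leq\frac1{|U_b|}\Big(\sum_{p\in U_b}e_b(p)f(p)\Big)^2+m\sum_z\big(f(z)-\sigma uf(z^-)\big)^2+\sum_{p\in U_b\setminus S_b}f(p)^2,
$$
where $z$ runs over those trees. The ports in $U_b\setminus S_b$ are unused, and each matching term in Lemma \ref{lem:identity} is at least $(1-u)(f(p)^2+f(p')^2)$. By Theorem \ref{thm:ports}(i), the first three terms in that lemma therefore add up to at least $\frac{c_0}m\sum_b\Sigma_b(f)^2$. So $f^{\mathsf T}(2I-\sigma uA)f\geq-\nu\|f\|^2$, and the minimax principle gives (i).

(ii): Let $f$ be a balanced unit eigenvector. Extend it to a function $g$ on $X$ by $g(z)=ug(z^-)$ on the trees and $g=u^{m+1}\sum_bw_bF_b$ on $K$. These rules agree at the leaves. By Theorem \ref{thm:ports}(ii) we have $\|g\|^2\leq\Lambda$ with $\Lambda=Ckm$. Moreover $g$ lies in the kernel of each of the first three forms in Lemma \ref{lem:identity}. Hence
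$$
(2I-uA)g=\nu f,
$$
where $f$ is extended by zero. Since $f\perp\one$, also $g\perp\one$. The spectral measure of $g$ for $(2I-uA)/\nu$ has mass at most $\Lambda$, and its first and second moments both equal $1$. Outside $[\frac1{4\Lambda},4]$ we have $y\leq\frac1{4\Lambda}+\frac{y^2}4$. If the measure avoided this interval, integration would give $1\leq\frac12$.
\end{proof}

\section{The encoding of a symmetric matrix}\label{s:encoding}

For a quadratic form $\mathcal F$ on a Euclidean space put $\nu(\mathcal F)=\max(0,-\lambda_{\min}(\mathcal F))$. Call $\mathcal F$ and $\mathcal G$ {\it $\Lambda$-equivalent} if there are linear maps $\Psi,\Psi'$ of norm at most $\Lambda$ with $\mathcal F\circ\Psi\leq\mathcal G$ and $\mathcal G\circ\Psi'\leq\mathcal F$. In this case
$$
\Lambda^{-2}\nu(\mathcal G)\leq\nu(\mathcal F)\leq\Lambda^2\nu(\mathcal G).
$$
Multiplication by a positive number gives an equivalence. So does minimization over some of the variables, with $\Lambda$ the norm of the minimizing extension.

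For $x=\pm q^{-j}$ with $j\geq1$ put
$$
S(x)=\frac{(q+1)(1+x^{-1})}{4(q-1)}-\frac14 .
$$
This number has the sign of $x$, and $|S(x)|=\Theta(1/|x|)$. A {\it network} is a finite graph of maximum degree at most $3$ with a sign $\eta_{vw}=\pm1$ on each edge, in which some vertices $v$ of degree at most $1$ carry a {\it mark} $x_v=\pm q^{-j_v}$. Its {\it energy} is the form
$$
\mathcal E(h)=\sum_{\{v,w\}}(h_v-\eta_{vw}h_w)^2-\sum_{v\text{ marked}}\frac{h_v^2}{S(x_v)} .
$$

We turn a network into a graph $Y$ in three steps.
\begin{enumerate}[label=(\arabic*)]
\item Take {\it branch vertices} $(v,r,\eta)$, where $v$ is a network vertex, $r\in\mathbb Z/2\tau$ and $\eta=\pm1$. For each network edge join $(v,r,\eta)$ to $(w,r,\eta\,\eta_{vw})$. For marked $v$ add a {\it cycle edge} from $(v,r,\eta)$ to $(v,r+1,\eta)$. Bring all degrees up to $q+1$ by parallel edges between $(v,r,\eta)$ and $(v,r+\tau,\eta)$.
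\item Subdivide every edge of this multigraph by a {\it midpoint}. Let $z(v,r,\eta)$ be the midpoint of the cycle edge leaving $(v,r,\eta)$.
\item For marked $v$, join each pair $z(v,r,\eta)$, $z(v,r+\tau,\eta\operatorname{sgn}x_v)$ by one new path of length $2j_v$.
\end{enumerate}
The graph $Y$ is bipartite of maximum degree $q+1$, and each component has a vacancy. The group $\mathbb Z/2\tau\times\{\pm1\}$ acts on $Y$ and preserves its sides. Let $V$ be the space of functions which are invariant under the first factor and odd under the second.

Every orbit has $2\tau$ or $4\tau$ vertices. If it consists of two $\mathbb Z/2\tau$-orbits, call these its positive and negative halves. Otherwise all of $V$ vanishes on it, and we choose the halves arbitrarily. Split the orbit into one or two sets containing $\tau$ vertices of each half. Divide the vacancies of each set into packets having one vacancy at each vertex. Then every function in $V$ is balanced.

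\begin{lem}\label{lem:graph}
The space $V$ is invariant under $L_+$, and the following hold.
\begin{enumerate}
\item Let $f\in V$ and $h_v=f(v,0,1)$. Then $f=f^*+f'$ with $f^*,f'\in V$, where $f'$ vanishes at the branch vertices, $f^*$ depends linearly on $h$ alone, $\|f^*\|=\Theta(\|h\|)$, and
$$
f^{\mathsf T}L_+f=\frac{4\tau}{q+1}\,\mathcal E(h)+f'^{\mathsf T}L_+f',\qquad f'^{\mathsf T}L_+f'\geq(1-u)^2\|f'\|^2 .
$$
In particular $L_+|_V$ and $\mathcal E$ are $O(1)$-equivalent.
\item There is a constant $c_1>0$ with the following property. If all $|x_v|\leq c_1/m$ and there are $k\leq q^{m-4}$ packets, then the standard completion satisfies
$$
\frac c{km}\,\nu(\mathcal E)\leq\max(0,\mu(X)-2)\leq C\,\nu(\mathcal E).
$$
\end{enumerate}
\end{lem}
\begin{proof}
The invariance holds because $L_+$ commutes with the group. The vertices which are not branch vertices induce a graph of maximum degree $2$, and their diagonal entries in $L_+$ are at least $1+u^2$. So the corresponding block of $L_+$ is at least $(1-u)^2I$. We may therefore minimize over any of these variables, and the minimizing extension has bounded norm. Write
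$$
\frac{f^{\mathsf T}L_+f}{1-u^2}=\sum_yf(y)^2+\sum_{\{y,z\}}\frac{u^2(f(y)^2+f(z)^2)-2uf(y)f(z)}{1-u^2}.
$$
Minimizing over the interior of a path of length $\ell$ leaves a single edge term with $u^\ell$ in place of $u$. Indeed, the minimum of $\sum_{i<\ell}(f_{i+1}-uf_i)^2/(1-u^2)$ is $(f_\ell-u^\ell f_0)^2/(1-u^{2\ell})$.

Put $h_y=f(y)$ at branch vertices and $h_z=\frac{(q+1)u}2f(z)$ at midpoints. Comparing coefficients, we find that the minimum of $(q+1)f^{\mathsf T}L_+f$ over the interiors of the paths in step (3) is
\begin{equation}\label{eq:laplace}
2\sum_{\{y,z\}}(h_y-h_z)^2+\frac{4(q-1)}{q+1}\sum_{\text{paths}}\frac{x_v^2(h_z^2+h_{z'}^2)-2|x_v|h_zh_{z'}}{1-x_v^2}.
\end{equation}
The first sum is over the edges present after step (2), and $z,z'$ are the ends of the path.

(i): Let $f^*$ be the minimizing extension of the branch values. It lies in $V$ by uniqueness. For $f\in V$, each of the $4\tau$ copies of a network edge contributes $(h_v-\eta_{vw}h_w)^2$ to the minimum of (\ref{eq:laplace}). Each of the $4\tau$ midpoints $z(v,r,\eta)$ contributes the minimum over $h_z$ of
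$$
4(h_v-h_z)^2-\frac{4(q-1)}{q+1}\,\frac{x_v}{1+x_v}\,h_z^2=4(h_v-h_z)^2-\frac{h_z^2}{S(x_v)+\frac14},
$$
which is $-h_v^2/S(x_v)$. This proves (i).

(ii): The lower bound follows from (i) and Theorem \ref{thm:transfer}(ii). For the upper bound we verify the hypothesis of Theorem \ref{thm:transfer}(i) with $\nu=\nu(L_+|_V)$. Changing the sign on one side of $Y$ exchanges $L_+$ and $L_-$ and preserves each $\Sigma_b^2$, so we may take $\sigma=1$. Each $\Sigma_b$ vanishes on $V$. It therefore suffices to prove that
\begin{equation}\label{eq:perp}
f^{\mathsf T}L_+f+\frac{c_0}m\sum_b\Sigma_b(f)^2\geq0\qquad\hbox{for all $f\perp V$}.
\end{equation}

Let $v$ be marked. Choose an orbit of midpoints of edges at the copies of $v$ other than cycle edges. These midpoints have vacancies. Since $f\perp V$, the function $f$ has the same mean $\bar f_v$ on the two halves of this orbit. The sum of $f$ over the orbit is a sum of at most two numbers $\Sigma_b(f)$, and an orbit is chosen at most twice. Thus $\sum_v\bar f_v^2\leq C\sum_b\Sigma_b(f)^2$.

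For each $\eta$, the subdivided cycle on the vertices $(v,r,\eta)$ and the adjacent half of the orbit form a connected graph of bounded size. Hence
$$
\sum_{v,r,\eta}h_{z(v,r,\eta)}^2\leq C\sum_{\{y,z\}}(h_y-h_z)^2+C\sum_b\Sigma_b(f)^2 .
$$
The second term of (\ref{eq:laplace}) is at least $-Cc_1/m$ times the left side. So (\ref{eq:perp}) holds when $c_1$ is small enough.
\end{proof}

The {\it size} of a symmetric integer $N\times N$ matrix $M$ is $s=1+N+\sum_{i,j}|M_{ij}|$. We identify $M$ with its quadratic form.

\begin{lem}\label{lem:sparse}
In space $O(\log s)$ one can compute a signed graph of maximum degree at most $4$ on $O(s)$ vertices, and integers $\beta_v$ with $|\beta_v|\leq3s$, such that $M$ is $s^{O(1)}$-equivalent to
$$
\mathcal F(h)=\sum_{\{v,w\}}(h_v-\eta_{vw}h_w)^2+\sum_v\beta_vh_v^2 .
$$
\end{lem}
\begin{proof}
For each $i<j$ take $|M_{ij}|$ labels $e$, each with the sign $\eta_e=-\operatorname{sgn}M_{ij}$. With $d_i=\sum_{j\neq i}|M_{ij}|$ we have
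$$
x^{\mathsf T}Mx=\sum_i(M_{ii}+d_i)x_i^2-\sum_e(x_i+\eta_ex_j)^2 .
$$
Introduce a variable $y_e$ for each label. Assign $y_e$ to $i$ and $\eta_ey_e$ to $j$, and let $y_{i,1},\ldots,y_{i,d_i}$ be the expressions assigned to $i$. With further variables $z_{i,1},\ldots,z_{i,d_i}$, and with $z_{i,0}=0$, put
$$
\mathcal F=\sum_i\big((M_{ii}+2d_i)x_i^2-2x_iz_{i,d_i}\big)+\sum_ey_e^2+\sum_i\sum_{l=1}^{d_i}(z_{i,l}-z_{i,l-1}-y_{i,l})^2 .
$$
For fixed $x$ the minimum is attained at $z_{i,l}-z_{i,l-1}-y_{i,l}=x_i$ and $y_e=x_i+\eta_ex_j$, and it equals $x^{\mathsf T}Mx$. Each row of the matrix of $\mathcal F$ has at most four nonzero entries off the diagonal, all equal to $\pm1$. So $\mathcal F$ has the stated shape.
\end{proof}

\begin{lem}\label{lem:network}
In space $O(\log(sm))$ one can compute a network with $(sm)^{O(1)}$ vertices whose energy is $(sm)^{O(1)}$-equivalent to $\mathcal F$ and whose marks satisfy $(sm)^{-O(1)}\leq|x_v|\leq c_1/m$.
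\end{lem}
\begin{proof}
We regard edges as unit resistors and use two devices.

Let $r$ be a rational number whose denominator divides $d\geq3$, and suppose that $r\geq2d+1$. Write $r=\lceil r\rceil-l/d$ with $0\leq l<d$. In a path with $\lceil r\rceil$ edges choose $l$ disjoint inner edges, and put a path of length $d-1$ in parallel with each of them. The result has maximum degree at most $3$, and the resistance between its ends is $r$. We call it a {\it wire}.

The second device is the Petersen graph with its five spokes subdivided. The five new vertices are its {\it terminals}. On a nontrivial character of $\mathbb Z/5$, the two pentagons have Laplacian eigenvalues $\alpha,\alpha'$ with $\alpha+\alpha'=\alpha\alpha'=5$. Thus $\frac\alpha{1+\alpha}+\frac{\alpha'}{1+\alpha'}=\frac{15}{11}$. For given terminal values $h_1,\ldots,h_5$ the least energy is therefore
$$
\min_{y\in\mathbb R}\ \frac{15}{11}\sum_{i=1}^5(h_i-y)^2 .
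$$
So this device acts exactly as a star with five arms of resistance $\frac{11}{15}$.

Choose a negative mark $x^-$ with $|x^-|\leq c_1/m$ and $|S(x^-)|=O(m)$. Let $R$ be $ms^2$ times a large integer constant. Choose a positive mark $x^+$ with $2R\leq S(x^+)=O(R)$. Replace each vertex of the graph of $\mathcal F$ by a Petersen device. For each edge $\{v,w\}$ join two unused terminals by a wire of resistance $R-\frac{22}{15}$, whose first edge has the sign $\eta_{vw}$. All other signs are positive.

If $\beta_v\neq0$, let $x$ be the one of $x^\pm$ whose sign is opposite to that of $\beta_v$, and put $\rho=S(x)+R/\beta_v$. Attach to an unused terminal of $v$ a wire of resistance $\rho-\frac{11}{15}$, and mark its free end by $x$. This wire exists, since $\rho\geq R/(6s)$ and its resistance has denominator dividing $60(q-1)|\beta_v|$.

Replacing the Petersen devices by stars does not change the form obtained by minimizing over their inner vertices. Let $h_v$ be the value at the center of the star. We have
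$$
\min_{y\in\mathbb R}\Big(\frac{(h_v-y)^2}\rho-\frac{y^2}{S(x)}\Big)=\frac{\beta_vh_v^2}R,
$$
and the minimum is attained at $y=-S(x)\beta_vh_v/R$. Thus minimizing over everything except the centers gives $\mathcal F/R$. All the other minimizing values are bounded by the maximum principle. This gives the equivalence.
\end{proof}

The reduction is the following procedure.

\begin{codebox}
\Procname{$\proc{Encode}(M,m)$}
\li $\mathcal F\gets$ the form obtained from $M$ in Lemma \ref{lem:sparse}
\li $\mathcal N\gets$ the network obtained from $\mathcal F$ in Lemma \ref{lem:network}
\li $Y\gets$ the graph of $\mathcal N$, with its packets
\li $K\gets$ the graph of \S\ref{s:ports}, with the sets $S_b^\pm$
\li \Return the standard completion of $Y$
\end{codebox}

\begin{thm}\label{thm:main}
For every prime power $q$ there is a constant $C$ with the following property. Let $M$ be a symmetric integer matrix of size $s$, and let $m\geq C\log s$. Then $\proc{Encode}(M,m)$ runs deterministically in space $O(m)$. It returns a connected nonbipartite $(q+1)$-regular graph $X$ on $\Theta(q^{3m})$ vertices such that:
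\begin{enumerate}
\item If $M$ is positive semidefinite then $\mu(X)\leq2$.
\item Otherwise $(sm)^{-C}|\lambda_{\min}(M)|\leq\mu(X)-2\leq(sm)^C|\lambda_{\min}(M)|$.
\end{enumerate}
\end{thm}
\begin{proof}
The numbers of vertices and packets of $Y$ are $(sm)^{O(1)}$. For large $C$ they are at most $q^{m-4}$, and the trees then have $O(q^{2m})$ vertices in all. Lemmas \ref{lem:graph}--\ref{lem:network} give (i) and (ii). Each line takes space $O(m)$ and has output of length $2^{O(m)}$. The lines can therefore be composed in space $O(m)$ by recomputing their outputs.
\end{proof}

\section{The complexity of evaluating $\mu(X)$}\label{s:complexity}

All reductions below are deterministic logspace many-one reductions. We use three known facts.
\begin{enumerate}[label=(\alph*)]
\item Given a square matrix $W$ with entries $0,\pm1$, indices $i,j$ and an integer $\ell\geq1$ in unary, deciding whether $(W^\ell)_{ij}>0$ is $\mathsf{PL}$-complete. The signs of the coefficients of the characteristic polynomial of an integer matrix can be tested in $\mathsf{PL}$. This class is closed under complements and logspace Turing reductions \cite{AO,Ogihara}. In particular, positive semidefiniteness of a symmetric integer matrix is in $\mathsf{PL}$; see also \cite{HT}.
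\item Given a Hermitian $N\times N$ matrix with bounded entries, and numbers $\alpha<\beta$ with $\beta-\alpha\geq N^{-O(1)}$, distinguishing $\lambda_{\min}\leq\alpha$ from $\lambda_{\min}\geq\beta$ is $\mathsf{BQL}$-complete. This is proved in \cite{FL} for unitary quantum logspace, which equals $\mathsf{BQL}$ by \cite{FR}.
\item Let $T_k$ be the polynomial with $T_k(z+z^{-1})=z^k+z^{-k}$. Then
\begin{equation}\label{eq:Hk}
H_k=\sum_{i=2}^n\big(2-T_k(u\lambda_i)\big).
\end{equation}
If $k$ is even and $H_k\geq0$, then $\mu(X)\leq1+(4n-7)^{1/k}$ \cite[\S3]{HuangAlg}.
\end{enumerate}

\begin{lem}\label{lem:PL}
Positive semidefiniteness of symmetric integer matrices written in unary is $\mathsf{PL}$-hard.
\end{lem}
\begin{proof}
Take an instance of (a) with $W$ of order $N$, and put $d=N+1$. The matrix $(d^2-1)I-WW^{\mathsf T}$ is diagonally dominant with nonnegative diagonal. So it equals $ZZ^{\mathsf T}$ for a logspace computable matrix $Z$, each of whose columns is a coordinate vector or a sum or difference of two such vectors. In vector variables $z_0,\ldots,z_\ell$ and $y_1,\ldots,y_\ell$, consider the positive definite form
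$$
\mathcal G=\|z_0\|^2+\sum_{l=1}^{\ell}\big(\|y_l\|^2+\|dz_l-Wz_{l-1}-Zy_l\|^2\big).
$$
Under the Gaussian measure with density proportional to $\exp(-\mathcal G/2)$, the vectors inside the norms are independent and standard. By induction each $z_l$ has covariance $I$, and the expectation of $z_\ell z_0^{\mathsf T}$ is $d^{-\ell}W^\ell$. Thus $\psi=z_\ell(i)+z_0(j)$ has variance $2+2d^{-\ell}(W^\ell)_{ij}$. This variance is the maximum of $\psi^2/\mathcal G$. Hence $2\mathcal G-\psi^2$ is positive semidefinite if and only if $(W^\ell)_{ij}\leq0$.
\end{proof}

Let $\proc{Gap}(\e)$ be the problem of deciding, for a connected $(q+1)$-regular graph, whether $\mu(X)\leq2$ or $\mu(X)>2+\e$, given that one of these holds.

\begin{thm}\label{thm:complexity}
Fix a prime power $q$ and a real number $a>0$.
\begin{enumerate}
\item $\proc{Gap}(\e)$ is in $\mathsf L$ for every constant $\e>0$.
\item $\proc{Gap}(n^{-a})$ is $\mathsf{BQL}$-complete.
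\item $\proc{Gap}(\exp(-n^a))$, $\proc{Gap}(0)$ and the recognition of $(q+1)$-regular Ramanujan graphs are $\mathsf{PL}$-complete.
\end{enumerate}
\end{thm}
\begin{proof}
(i): This is immediate from Huang's results. By (c) there is an even $k=O(\log n)$ such that, under the promise, $\mu(X)\leq2$ if and only if $H_k\geq0$. The number $N_k$ is found in logspace by listing all walks of length $k$.

(ii): The matrix $(q+1)^2(I+\one\one^{\mathsf T}/n)-A^2$ has least eigenvalue $(q+1)^2-q\mu(X)^2$. So membership follows from (b).

Conversely, take an instance of (b) and replace it by the real symmetric matrix of order $2N$ with the same eigenvalues. Subtract $\frac{\alpha+\beta}2I$, multiply by $\lceil6N/(\beta-\alpha)\rceil$, and round the entries symmetrically. The rounding error has norm at most $2N$. We get an integer matrix $M$ of size $s=N^{O(1)}$, with $\lambda_{\min}(M)\leq-1$ in the first case and $\lambda_{\min}(M)\geq0$ in the second. Apply Theorem \ref{thm:main} with $m$ a large constant multiple of $\log s$. Since $n=\Theta(q^{3m})$, we have $(sm)^{-C}>n^{-a}$.

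(iii): We have $\mu(X)\leq2$ if and only if $(4qI-A^2)((q+1)I-A)$ is positive semidefinite. Likewise $X$ is Ramanujan if and only if $(4qI-A^2)((q+1)^2I-A^2)$ is positive semidefinite. Connectivity is also in $\mathsf{PL}$, so membership follows from (a).

Hardness follows from Lemma \ref{lem:PL} and Theorem \ref{thm:main}. To obtain the gap, note that the product of the nonzero eigenvalues of $M$ is a nonzero integer. So each of them has absolute value at least $s^{-s}$. For $m$ a large constant multiple of $\log s$ we have $(sm)^{-C}s^{-s}>\exp(-n^a)$.
\end{proof}

We turn to the length of the criterion.

\begin{thm}\label{thm:Li}
Let $q$ be a prime power.
\begin{enumerate}
\item If $\mu(X)>2$, then $H_k<0$ for some $k\leq\exp(Cn)$.
\item For every large $m$ there is a connected nonbipartite $(q+1)$-regular graph on $n=\Theta(q^{3m})$ vertices which is not Ramanujan, but which has $H_k>0$ for all $1\leq k\leq\exp(cn^{1/3})$.
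\end{enumerate}
\end{thm}
\begin{proof}
(i): The nonzero eigenvalues of $A^2-4qI$ have a nonzero integer product, and each has absolute value at most $(q+1)^2$. Hence $\mu(X)=2\cosh\theta$ with $\theta\geq\exp(-Cn)$. For even $k$ we have $T_k\geq-2$ on $\mathbb R$, so (\ref{eq:Hk}) gives $H_k<4n-k^2\theta^2$.

(ii): Take the network consisting of two isolated vertices, marked $q^{-3j}$ and $-q^{-j}$. Its graph $Y$ has $O(j)$ packets. Choose $j=\Theta(q^m)$ so that there are at most $q^{m-4}$ of them, and let $X$ be the standard completion. By Lemma \ref{lem:graph}(ii),
$$
\mu(X)=2+\e\qquad\hbox{with }0<\e\leq Cq^{-3j}.
$$
Consequently $2-T_k(u\lambda_i)\geq2-2\cosh(k\e^{1/2})\geq-2k^2\e$ for all $i\geq2$, provided that $k^2\e\leq1$.

Consider the functions in $V$ supported on the part of $Y$ which comes from the second vertex. By Lemma \ref{lem:graph}(i), the least eigenvalue of $L_+$ on this invariant space is positive and is $\Theta(q^{-j})$. Theorem \ref{thm:transfer}(ii) then gives an eigenvalue with $u\lambda_i=2\cos\theta$, where $\theta>0$ and
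$$
\frac{c\,q^{-j}}{jm}\leq\theta^2\leq Cq^{-j}.
$$
For $1\leq k\leq cq^{j/2}$ we have $k\theta\leq\pi$ and $k^2\e\leq1$. Hence
$$
H_k\geq2-2\cos k\theta-2nk^2\e\geq k^2\Big(\frac{4\theta^2}{\pi^2}-2n\e\Big)>0
$$
when $m$ is large. Since $j=\Theta(n^{1/3})$, this proves (ii).
\end{proof}

We close with a comment on the scope of these results. By Theorem \ref{thm:Li}, no polynomially long initial segment of the inequalities $H_k\geq0$ characterizes the Ramanujan graphs of degree $q+1$. The logarithm of the necessary length lies between $cn^{1/3}$ and $Cn$ for infinitely many $n$, and we do not know its true order. We assume that $q$ is a prime power only in order to construct the graph $K$. The other degrees are not treated here.

\end{document}
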